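\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[mathscr]{euscript}
\newcommand{\T}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\Ec}{\mathbf{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Slice Selection for t-Product Based Tensor Decompositions:\\ Instance Optimality up to a Perturbation and a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
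Under the t-product, a CX decomposition of a third order tensor must use one set of lateral slices at all $n_3$ frequencies, and the tubal rank does not control how large this set has to be. We therefore compare slice selection directly with the best possible choice. Let a tensor, a target squared error $\tau>0$ and parameters $\gamma,\delta\in(0,1)$ be given. We present a randomized polynomial time algorithm with expected squared error at most $(1+\delta)\tau$. Its expected number of slices is $O(\gamma^{-1}(\log 2n_3+\delta^{-1}))$ times the exact optimum for some tensor obtained from the input by appending noise of squared norm at most $\gamma\tau$. No assumption on rank, coherence or conditioning is made. The sampling probabilities come from a semidefinite program whose value is a lower bound for every selection method. Unless NP has randomized quasi-polynomial time algorithms, neither the perturbation nor the factor $\log n_3$ can be removed. We also obtain relative error t-CX and t-CUR decompositions of prescribed tubal rank, with explicit slice counts that reduce to the optimal $O(r/\epsilon)$ for matrices.
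\end{abstract}

\section{Introduction}

Videos, hyperspectral images and mass spectrometry scans are naturally stored as three-way arrays, and low rank decompositions are a standard way to compress them \cite{KB}. When one mode is ordered, the t-product of Kilmer and Martin \cite{KM} is a convenient framework. It comes with a rank (the tubal rank) and a singular value decomposition (the t-SVD) whose truncations are optimal.

The factors of the t-SVD are dense and hard to interpret. Tarzanagh and Michailidis \cite{TM} therefore introduced the t-CX and t-CUR decompositions, which express a tensor through a few of its own slices. This paper concerns the basic question about these decompositions: how many slices does a given tensor need, and how can they be found?

\subsection{Slice selection as simultaneous column selection}

For matrices the question has a satisfactory answer. Any $c$ columns give an approximation of rank at most $c$. In turn, one can efficiently find $O(c/\delta)$ columns whose squared error is within a factor $1+\delta$ of that of the best rank-$c$ approximation \cite{BDM,GS}. So one can compete with the best set of columns on every input.

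The Discrete Fourier Transform (DFT) turns an $n_1\times n_2\times n_3$ tensor into $n_3$ matrices. Choosing lateral slices means choosing the \emph{same} columns in all of them. This changes the problem in three ways.
\begin{itemize}
\item Rank no longer predicts the answer. A tensor of tubal rank one may need all of its slices. In particular, the slice counts independent of $n_3$ stated in \cite{TM} cannot hold in general (Example~\ref{ex:all}).
\item Leverage scores no longer identify the right slices. Two slices may suffice while leverage score sampling needs $\Omega(n_3)$ draws (Example~\ref{ex:two}).
\item Competing with the best set of slices on every input is computationally hard, even with very generous approximation factors (Proposition~\ref{prop:exact}).
\end{itemize}

\subsection{Main Contributions}

We show that the last obstacle is caused by instability. Once the optimum is measured over a neighborhood of the tensor, in the spirit of backward error analysis, it can be matched up to a logarithmic factor.
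\begin{itemize}
\item We define the \emph{local slice complexity}, which is the number of slices needed to reach a target error for a reference tensor with arbitrary appended noise of a given norm. A semidefinite program bounds it from below (Proposition~\ref{prop:lower}). The bound applies to all methods, including exhaustive search with full knowledge of the noise.
\item Rounding this program gives a polynomial time t-CX algorithm. For fixed accuracy parameters, it comes within a factor $1+\delta$ of the target error using $O(\log 2n_3)$ times the local slice complexity (Theorem~\ref{thm:main}). The reference tensor is arbitrary. Taking it to be the input gives the statement in the abstract, and taking it to be the truncated t-SVD gives a relative error guarantee.
\item The factor $\log n_3$ is the best possible for polynomial time algorithms, under a standard complexity assumption (Theorem~\ref{thm:hard}).
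\item The main tool is a randomized procedure that interpolates $n_3$ subspaces exactly from one set of coordinates (Theorem~\ref{thm:interp}). Its overhead is logarithmic in $n_3$ and independent of the dimensions of the subspaces. On its own, it yields t-CX and t-CUR decompositions of tubal rank at most $r$ without any convex optimization (Corollary~\ref{cor:cur}).
\end{itemize}

\subsection{Related work on randomized tensor factorization}

Relative error CX and CUR decompositions of matrices originate in \cite{DRVW,DMM}. Sizes of optimal order were obtained in \cite{BDM,BW,GS}, and for the related regression problem in \cite{CP}. For the t-product, work after \cite{TM} includes sampling bounds for exact t-CUR decompositions \cite{SYCH} and a tubal version of discrete empirical interpolation \cite{APCC}. Recently, adaptive randomized pivoting was analyzed under a frequency alignment condition \cite{ALA}. Choosing common columns for several matrices is also studied as fair column subset selection \cite{MOT,SVWZ}. Greedy methods can be compared with the best subset, but their bounds depend on conditioning \cite{Alt,Nat}. We know of no earlier guarantee relative to a local optimum of the kind used here.

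Several ingredients have precedents. Convex programs for CUR appear in \cite{BXM}, and the link between robustness and sparsity penalties in \cite{XCM}. Constraint \eqref{sdp3} below is a perspective relaxation \cite{FG}. Sampling by the largest leverage score over a family is a form of sensitivity sampling \cite{LS}. Our interpolation procedure combines residual correction \cite{Hal} with the sample-then-repair strategy for covering problems \cite{Sri}, and Lemma~\ref{lem:refine} is in the spirit of \cite{DRVW}. The reduction for Theorem~\ref{thm:hard} adapts that of Lund and Yannakakis \cite{LY}, using the color permutation idea of \cite{FHKS}.

Section~2 fixes notation and defines the benchmark. Section~3 presents the algorithms and their guarantees, Section~4 gives the hardness results, and Section~5 concludes. All proofs are in the Appendix.

\section{Mathematical preliminaries}

\begin{description}
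\item[Tensors and slices.] Tensors are real and are written $\T{A}\in\mathbb{R}^{n_1\times n_2\times n_3}$. Their horizontal and lateral slices are $\T{A}_{i::}$ and $\T{A}_{:j:}$. The tensor $[\T{L};\T{N}]$ consists of the horizontal slices of $\T{L}$ followed by those of $\T{N}$.
\item[Matrices.] We write $Y^*$ for the conjugate transpose, $Y^\dagger$ for the pseudoinverse and $Y^{(i)}$ for the $i$-th row of $Y$. A matrix is \emph{supported on} $S$ if its rows outside $S$ vanish. The semidefinite order is $\preceq$.
\item[Norms.] $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the spectral or Euclidean norm. Constants in $O(\cdot)$ are absolute unless stated otherwise.
\item[Sampling.] A \emph{sampling matrix with rates} $p\in[0,1]^{n_2}$ is a random diagonal matrix $D$. Each index $i$ is selected independently with probability $p_i$. We set $D_{ii}=1/p_i$ if $i$ is selected and $D_{ii}=0$ otherwise.
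\end{description}

Suppose that $p_i\ge\min\{1,\|Y^{(i)}\|^2/\alpha\}$ for all $i$. Then $N=(D-I)Y$ satisfies
\begin{equation}\label{eq:samp}
\Ec N=0,\qquad \Ec\, NMN^*\preceq\alpha\|M\|\,I\quad\text{for every fixed }M\succeq0 .
\end{equation}
Indeed, by independence the second expectation is diagonal. Its $i$-th entry is $(p_i^{-1}-1)Y^{(i)}M(Y^{(i)})^*$ if $p_i>0$, and zero otherwise.

\subsection{Tensor basics}

The \emph{Fourier slices} $A_k\in\mathbb{C}^{n_1\times n_2}$, $k\in\mathbb{Z}/n_3\mathbb{Z}$, are the frontal slices of the DFT of $\T{A}$ along its third mode. A family $(A_k)$ comes from a real tensor exactly when it is \emph{conjugate symmetric}, that is, $A_{-k}=\overline{A_k}$. Parseval's identity reads $\|\T{A}\|_F^2=n_3^{-1}\sum_k\|A_k\|_F^2$.

\begin{definition}[t-product and tubal rank \cite{KM}]
The tensors $\T{A}*\T{B}$, $\T{A}^\top$ and $\T{A}^\dagger$ have Fourier slices $A_kB_k$, $A_k^*$ and $A_k^\dagger$. The tubal rank of $\T{A}$ is $\max_k\operatorname{rank}A_k$. A rank-$r$ truncated t-SVD of $\T{A}$ is a tensor whose Fourier slices $U_k\Sigma_kV_k^*$ are rank-$r$ truncated SVDs of the $A_k$.
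\end{definition}

Given real matrices $B_1,\dots,B_q$, the tensor \emph{generated by} them has $n_3=2q-1$ and $A_k=B_{|k|+1}$ for $|k|<q$.

\begin{definition}[t-CX \cite{TM}]
For $S\subseteq[n_2]$, let $\T{C}$ consist of the lateral slices of $\T{A}$ indexed by $S$. The t-CX approximation is $\T{C}*\T{C}^\dagger*\T{A}$, and its squared error is
\[
\err(\T{A},S)=\|\T{A}-\T{C}*\T{C}^\dagger*\T{A}\|_F^2
=\frac1{n_3}\sum_k\ \min_{X\text{ supported on }S}\|A_k(I-X)\|_F^2 .
\]
\end{definition}

\subsection{Slice complexity}

\begin{definition}[Slice complexity]
Let $c(\T{A},\tau)=\min\{|S|:\err(\T{A},S)\le\tau\}$. For a reference tensor $\T{L}$ and $\nu>0$, let $\mathcal{B}(\T{L},\nu)$ be the set of tensors $\T{A}$, with any number of horizontal slices, such that
\[
\T{A}^\top*\T{A}=\T{L}^\top*\T{L}+\T{N}^\top*\T{N}\quad\text{for some }\T{N}\text{ with }\|\T{N}\|_F\le\nu .
\]
The \emph{local slice complexity} is $c_\nu(\T{L},\tau)=\max\{c(\T{A},\tau):\T{A}\in\mathcal{B}(\T{L},\nu)\}$.
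\end{definition}

Three observations help to interpret this definition.
\begin{itemize}
\item The error depends on $\T{A}$ only through $\T{A}^\top*\T{A}$. Hence the maximum is attained at some $[\T{L};\T{N}]$ with $\|\T{N}\|_F\le\nu$.
\item $\mathcal{B}(\T{L},\nu)$ contains $\T{L}$. It also contains every $\T{A}$ that has $\T{L}$ as a truncated t-SVD and satisfies $\|\T{A}-\T{L}\|_F\le\nu$.
\item Suppose that some theorem guarantees $\err(\T{A},S)\le(1+\epsilon)\|\T{A}-\T{L}\|_F^2$ with $c$ slices, for all $\T{A}$ and $\T{L}$. Suppose also that $c$ depends only on $\epsilon$ and on the singular values and right singular vectors of the $L_k$, for example through their coherence. Then $c\ge c_\nu(\T{L},(1+\epsilon)\nu^2)$ for every $\nu$.
\end{itemize}

We will often use the following identity. If $V$ has orthonormal columns, $P=I-VV^*$, and $J$ has the same size as $V$, then
\begin{equation}\label{eq:id}
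(P-JV^*)(P-JV^*)^*=P+JJ^* .
\end{equation}
For $J=W-V$, the matrix $P-JV^*$ equals $I-WV^*$.

\begin{example}\label{ex:all}
Let $\T{A}$ be generated by the row vectors $e_1^\top,\dots,e_q^\top\in\mathbb{R}^{1\times q}$. It has tubal rank one, so any relative error guarantee requires zero error, and this requires all $q$ slices. Yet the coherence parameter of \cite{TM}, namely $\varrho=n_2\max_i\|\T{V}_{i::}\|_F^2$ with $\T{V}=\T{A}^\top$, is at most $2$.
\end{example}

\begin{example}\label{ex:two}
Fix $\epsilon>0$. Put $v_1=e_1$ and $v_j=(e_{q+1}+\sqrt\epsilon\,e_j)/\sqrt{1+\epsilon}$ for $2\le j\le q$. Let $\T{L}$ be generated by the rows $tv_j^\top$. Taking $W=e_1$ or $W=\sqrt{1+\epsilon}\,e_{q+1}$ in \eqref{eq:id} shows that $c_1(\T{L},1+\epsilon)\le2$. For large $t$, slice $1$ is indispensable. It receives probability $O_\epsilon(1/q)$ under uniform sampling, and also under sampling by leverage scores, whether these are averaged or maximized over frequencies.
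\end{example}

\section{Approximate Tensor Low Rank Decompositions}

We first describe the interpolation procedure and then use it in the two decompositions.

\subsection{Randomized tensor interpolation}

For each frequency $k$, let $V_k\in\mathbb{C}^{n_2\times r_k}$ have orthonormal columns, and let $Z_k$ satisfy $V_k^*Z_k=I$. We seek matrices $W_k$ that satisfy the same equation and have a small common support. Put
\begin{equation}\label{eq:scores}
s_i=\max_k\|Z_k^{(i)}\|^2,\qquad \Lambda=\sum_is_i,\qquad \bar r=\sum_kr_k .
\end{equation}
Since $r_k\le\|Z_k\|_F^2\le\Lambda$, we have $\bar r\le n_3\Lambda$. Frequencies with $r_k=0$ are ignored, and nothing is selected if $\bar r=0$.

Algorithm~\ref{alg:interp} begins with samples shared by all frequencies. These leave only a few poorly represented directions in total. Each frequency then repairs its own missing directions with private samples.

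\begin{algorithm}[h]
\caption{\texttt{(rt-interpolate)}, interpolation of many subspaces on a common support.}\label{alg:interp}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the matrices $V_k,Z_k$ and a parameter $\theta\in(0,1]$.
\STATE $T\leftarrow10+\lceil\log_4(1+\bar r/\Lambda)\rceil$;\quad $\alpha_0\leftarrow\theta/4$;\quad $\alpha_1,\dots,\alpha_T\leftarrow1/4$;
\STATE Draw independent sampling matrices $D_0,\dots,D_T$, where $D_t$ has rates $\min\{1,s_i/\alpha_t\}$;
\STATE Let $S$ be the set of all selected indices;
\FOR{each $k$, writing $V=V_k$ and $Z=Z_k$}
\STATE $\Delta_0\leftarrow I$;\quad $\Delta_{t+1}\leftarrow(I-V^*D_tZ)\Delta_t$ for $0\le t\le T$;\quad $H\leftarrow\sum_{t=0}^TD_tZ\Delta_t$;
\FOR{$j=1,2,\dots$}
\STATE $\omega_j\leftarrow2^{-j-3}$;\quad $\theta_j\leftarrow\theta\omega_j^2/32$;
\STATE Let $Q$ project onto the left singular vectors of $V^*H$ with singular values below $1-\omega_j$;
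\STATE $H\leftarrow H(V^*H)^\dagger(I-Q)$;
\STATE If $Q=0$, set $W_k\leftarrow H$ and leave the inner loop;
\STATE Draw a fresh sampling matrix $D$ with rates $\min\{1,\|(VQ)^{(i)}\|^2/\theta_j\}$ and add its indices to $S$;
\STATE $H\leftarrow H+(I-HV^*)DVQ$;
\ENDFOR
\ENDFOR
\RETURN $S$ and $(W_k)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:interp}
Algorithm~\ref{alg:interp} terminates almost surely. Every $W_k$ is supported on $S$ and satisfies $V_k^*W_k=I$. Moreover,
\begin{align}
\Ec\,(W_k-V_k)(W_k-V_k)^*&\preceq2(Z_k-V_k)(Z_k-V_k)^*+\theta I,\label{eq:mom}\\
\Ec|S|&=O\big(\Lambda/\theta+\Lambda\log(2+\bar r/\Lambda)\big).\label{eq:size}
\end{align}
\end{theorem}

\subsection{Slice-based tensor CX decomposition}

Fix a tensor $\T{L}$ and numbers $\nu>0$ and $\epsilon>0$, and put $\tau=(1+\epsilon)\nu^2$. Large values of $\epsilon$ are allowed. They correspond to noise that is small compared with the target error. Let $\Psi$ be the minimum of $\sum_i\pi_i$ over $\pi\in[0,1]^{n_2}$, $\lambda\ge0$ and $X_k\in\mathbb{C}^{n_2\times n_2}$, subject to
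\begin{subequations}\label{sdp}
\begin{align}
&\frac1{n_3}\sum_k\|L_k(I-X_k)\|_F^2+\lambda\nu^2\le\tau,\label{sdp1}\\
&\|I-X_k\|^2\le\lambda\quad\text{for all }k,\label{sdp2}\\
&\|X_k^{(i)}\|^2\le\pi_i\,y_{ki},\quad y_{ki}:=\epsilon+2\re(X_k)_{ii}\ge0\quad\text{for all }i,k.\label{sdp3}
\end{align}
\end{subequations}
Constraint \eqref{sdp3} describes a rotated second order cone, so \eqref{sdp} is a semidefinite program. The numbers $\pi_i$ will take the place of leverage scores.

\begin{proposition}\label{prop:lower}
For all $\T{L}$, $\nu>0$ and $\epsilon>0$, we have $\Psi\le c_\nu(\T{L},\tau)$.
\end{proposition}

The next two lemmas round a feasible point. The first reaches the target error up to a constant factor, and the second removes that factor.

\begin{lemma}\label{lem:start}
Let $(\pi,\lambda,X)$ satisfy \eqref{sdp}. Let $V_k$ consist of the left singular vectors of $I-X_k$ with singular values below $1/2$. Then $Z_k=X_kV_k(V_k^*X_kV_k)^{-1}$ is well defined. On this input, with $\theta=1$, Algorithm~\ref{alg:interp} returns a set $S$ with
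\[
\Ec|S|=O\Big((1+\epsilon)\log(2n_3)\sum_i\pi_i\Big),\qquad
\Ec\err(\T{A},S)\le16\tau\quad\text{for all }\T{A}\in\mathcal{B}(\T{L},\nu).
\]
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $(\pi,\lambda,X)$ satisfy \eqref{sdp}, let $\T{A}\in\mathcal{B}(\T{L},\nu)$ and let $t\ge1$. Obtain $S'$ from a fixed set $S$ by adding each $i$ independently with probability $\min\{1,t\pi_i\}$. Then
\[
(t+4)\,\Ec\err(\T{A},S')\le t\tau+(4+2\epsilon)\err(\T{A},S).
\]
\end{lemma}

\begin{algorithm}[h]
\caption{\texttt{(SDP t-CX)}, slice selection with optimized probabilities.}\label{alg:cx}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\T{L}$, $\nu>0$, $\epsilon>0$ and $\delta\in(0,1]$.
\STATE $\tau\leftarrow(1+\epsilon)\nu^2$;\quad $\kappa\leftarrow\min\{n_3,\,1+\|\T{L}\|_F^2/\tau\}$;
\STATE If $\|\T{L}\|_F^2+\nu^2\le\tau$, return $S=\emptyset$;
\STATE Compute a feasible point of \eqref{sdp} with $\sum_i\pi_i\le\Psi+1$;
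\STATE If $\kappa<n_3$, set $S\leftarrow\emptyset$ and $\phi_0\leftarrow\kappa$; otherwise draw $S$ as in Lemma~\ref{lem:start} and set $\phi_0\leftarrow48$;
\STATE $h\leftarrow\lceil\log_2(\phi_0/\delta)\rceil$;\quad $t_*\leftarrow(4+4\epsilon)(h+1)+8\epsilon/\delta$;
\STATE Add each $i$ to $S$ independently with probability $\min\{1,t_*\pi_i\}$;
\RETURN $S$
\end{algorithmic}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\T{L}$ be any tensor, and let $\nu,\epsilon>0$ and $\delta\in(0,1]$. With $\tau$ and $\kappa\le n_3$ as in Algorithm~\ref{alg:cx}, put
\[
\Gamma=(1+\epsilon)\log(2\kappa/\delta)+\epsilon/\delta .
\]
Then, for every $\T{A}\in\mathcal{B}(\T{L},\nu)$, the output of the algorithm satisfies
\[
\Ec\err(\T{A},S)\le(1+\delta)\tau,\qquad \Ec|S|=O(\Gamma)\,c_\nu(\T{L},\tau).
\]
With probability at least $\delta/18$, both $\err(\T{A},S)\le(1+2\delta)\tau$ and $|S|=O(\Gamma)\,c_\nu(\T{L},\tau)$ hold.
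\end{theorem}

The benchmark may choose different slices for each $\T{A}$, whereas the algorithm sees only $\T{L}$ and $\nu$. When $\T{A}$ is available, the success probability can be boosted by repeating the algorithm and keeping the smallest set that meets the error bound. Two choices of $\T{L}$ are of particular interest.

\begin{corollary}[Optimality for a nearby tensor]\label{cor:back}
Let $\T{A}$ be any tensor, and let $\tau>0$, $\gamma\in(0,1)$ and $\delta\in(0,1]$. There is a tensor $\T{N}$ with $\|\T{N}\|_F^2\le\gamma\tau$ such that Algorithm~\ref{alg:cx}, run with $\T{L}=\T{A}$, $\nu^2=\gamma\tau$ and $\epsilon=\gamma^{-1}-1$, gives
\[
\Ec\err(\T{A},S)\le(1+\delta)\tau,\qquad
\Ec|S|=O\Big(\frac{\log(2n_3)+1/\delta}{\gamma}\Big)\,c([\T{A};\T{N}],\tau).
\]
\end{corollary}

\begin{corollary}[Relative error]\label{cor:rel}
Let $\T{L}$ be a truncated t-SVD of $\T{A}$ with $\nu=\|\T{A}-\T{L}\|_F>0$, and let $\epsilon\in(0,1]$. Algorithm~\ref{alg:cx} with $\delta=\epsilon/2$ gives
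\[
\Ec\err(\T{A},S)\le(1+2\epsilon)\|\T{A}-\T{L}\|_F^2,\qquad
\Ec|S|=O\big(\log(2n_3/\epsilon)\big)\,c_\nu\big(\T{L},(1+\epsilon)\nu^2\big).
\]
\end{corollary}

\begin{remark}
If the signal-to-error ratio $\|\T{L}\|_F^2/\tau$ is bounded, then $\Gamma$ is bounded independently of $n_3$. For large $n_3$, the algorithm is then plain independent sampling, as in \cite{TM}, with the scores $\pi_i$.
\end{remark}

\subsection{Slice-based tensor CUR decomposition}

A t-CUR decomposition has the form $\T{C}*\T{M}*\T{R}$, where $\T{C}$ and $\T{R}$ consist of lateral and horizontal slices of $\T{A}$. Applying Theorem~\ref{thm:interp} with $Z_k=V_k$ gives explicit slice counts and also controls the tubal rank.

\begin{corollary}\label{cor:cur}
Let $\T{L}$, with Fourier slices $U_k\Sigma_kV_k^*$, be a rank-$r$ truncated t-SVD of $\T{A}$, and let $\epsilon\in(0,1]$. Put $\Lambda_V=\sum_i\max_k\|V_k^{(i)}\|^2\in[r,rn_3]$, and define $\Lambda_U$ in the same way. Two runs of Algorithm~\ref{alg:interp} select lateral slices $\T{C}$ and horizontal slices $\T{R}$ whose expected numbers are
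\[
O\Big(\frac{\Lambda}{\epsilon}+\Lambda\log\frac{2rn_3}{\Lambda}\Big)
\]
with $\Lambda=\Lambda_V$ and $\Lambda=\Lambda_U$, respectively. They satisfy
\begin{align*}
\Ec\|\T{A}-\T{C}*\T{C}^\dagger*\T{L}\|_F^2&\le(1+\epsilon)\|\T{A}-\T{L}\|_F^2,\\
\Ec\|\T{A}-\T{C}*(\T{C}^\dagger*\T{L}*\T{R}^\dagger)*\T{R}\|_F^2&\le(1+4\epsilon)\|\T{A}-\T{L}\|_F^2 .
\end{align*}
Both approximations have tubal rank at most $r$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:back} also extends to t-CUR, at the price of a factor $2$ in the squared error. Any t-CUR decomposition with squared error at most $\tau$ uses at least $c(\T{A},\tau)$ lateral and $c(\T{A}^\top,\tau)$ horizontal slices. Conversely, apply Corollary~\ref{cor:back} to $\T{A}$ and to $\T{A}^\top$, and take $\T{M}=\T{C}^\dagger*\T{A}*\T{R}^\dagger$. The expected squared error is at most $2(1+\delta)\tau$, because $\|A-\Pi A\Pi'\|_F^2\le\|A-\Pi A\|_F^2+\|A-A\Pi'\|_F^2$ for orthogonal projectors $\Pi,\Pi'$.
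\end{remark}

\subsection{Running time}

We count arithmetic operations, with the usual cost for an SVD. Algorithm~\ref{alg:interp} takes $O(n_2n_3r^2\log(2rn_3))$ operations in expectation, where $r=\max_kr_k$. Program \eqref{sdp} has a bounded feasible set and the strictly feasible point $X_k=I$, $\lambda=1$, $\pi_i=3/4$. Standard convex optimization methods therefore find the point required by Algorithm~\ref{alg:cx} in time polynomial in the dimensions, $|\log\epsilon|$ and $\log(2+\|\T{L}\|_F/\nu)$. This step dominates the cost, and we make no claim that it is fast on large data.

\section{Limits of efficient slice selection}

In this section, input tensors are given by Fourier slices with integer entries, and all parameters are rational. We first show that the perturbation in Corollary~\ref{cor:back} cannot be dropped.

\begin{proposition}\label{prop:exact}
Fix $K\ge1$ and $\zeta\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$. Then no polynomial time algorithm, given $\T{A}$ and $\tau$, always finds a set $S$ with
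\[
\err(\T{A},S)\le K\tau\quad\text{and}\quad|S|\le2^{\log^{1-\zeta}n_2}\,c(\T{A},\tau).
\]
The same holds for randomized algorithms with bounded error if $\mathrm{DTIME}$ is replaced by $\mathrm{BPTIME}$.
\end{proposition}

The next theorem shows that the dependence on $n_3$ in Theorem~\ref{thm:main} is optimal, however large a constant loss in the error is allowed.

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$ and $K\ge1$, put $\tau=1+\epsilon$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. There is a constant $a>0$, depending only on $\epsilon$, with the following property. No randomized polynomial time algorithm finds, with probability at least $2/3$, a set $S$ with
\[
\err(\T{L},S)\le K\tau\quad\text{and}\quad|S|\le a\log(n_3)\,c_1(\T{L},\tau)
\]
for every $\T{L}$ of tubal rank one with $n_3$ sufficiently large.
\end{theorem}

\section{Conclusion}

Neither the tubal rank nor the usual leverage scores describe the cost of a t-CX decomposition. In a neighborhood of any tensor, a single semidefinite program does, up to a logarithmic factor and a small loss in accuracy. Under the stated complexity assumptions, an efficient algorithm needs both the neighborhood and the logarithm. Two questions remain open. One is whether the scores $\pi_i$ can be approximated at about the cost of a t-SVD. The other is whether the factor $1/\gamma$ in Corollary~\ref{cor:back} can be improved.

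\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:interp}}

Fix $k$ and drop it from the notation. Put $P=I-VV^*$ and $B=Z-V=PZ$. Every update keeps $H$ supported on $S$.

\emph{Shared samples.} Let $N_t=(D_t-I)Z\Delta_t$. Since $V^*Z=I$, we have $\Delta_{t+1}=-V^*N_t$. The matrices $D_t$ and $\Delta_t$ are independent. Applying \eqref{eq:samp} with $M=\Ec\Delta_t\Delta_t^*$, we obtain by induction
\begin{equation}\label{eq:decay}
\Ec N_tN_t^*\preceq\tfrac{\theta}{4}\,4^{-t}I,\qquad
\Ec\Delta_{t+1}\Delta_{t+1}^*\preceq\tfrac{\theta}{4}\,4^{-t}I .
\end{equation}
Let $H_0$ be the value of $H$ before the inner loop. From $D_tZ\Delta_t=Z\Delta_t+N_t$ we get
\[
V^*H_0=I-\Delta_{T+1},\qquad
PH_0=B+(P-BV^*)\sum_{t<T}N_t+PN_T .
\]
Each $N_t$ has mean zero given the earlier samples, so all cross terms vanish in expectation. By \eqref{eq:id} and \eqref{eq:decay},
\begin{equation}\label{eq:G0}
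G_0:=\Ec\,PH_0H_0^*P\preceq BB^*+\tfrac\theta3(P+BB^*)\preceq\tfrac43BB^*+\tfrac\theta3I .
\end{equation}

\emph{Private samples.} Let $H_j$ be the value of $H$ after round $j$, and let $d_j$ be the rank of $Q$ in that round. After termination, keep $H_j$ constant and put $d_j=0$.

Consider round $j$ and let $Y=(V^*H_{j-1})^\dagger(I-Q)$. The definition of $Q$ gives $\|Y\|\le(1-\omega_j)^{-1}$. It also shows that $H'=H_{j-1}Y$ satisfies $V^*H'=I-Q$ and $H'Q=0$. In particular, $V^*W=I$ on termination. If $Q\neq0$, put $N=(D-I)VQ$ and $J=PH'$. Then $H_j=H'+(I-H'V^*)(VQ+N)$, and hence
\begin{equation}\label{eq:round}
V^*H_j=I+QV^*N,\qquad PH_j=J+(P-JV^*)N .
\end{equation}
Given the past, $N$ has mean zero and $\Ec NN^*\preceq\theta_jI$ by \eqref{eq:samp}.

Suppose a square matrix $M$ has $d$ singular values below $1-\omega$. Then $\|(I-M)x\|\ge\omega\|x\|$ on a subspace of dimension $d$, so $d\omega^2\le\|I-M\|_F^2$. Combining this with \eqref{eq:decay} and \eqref{eq:round}, we find
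\[
\Ec d_1\le\frac{r\,\theta\,4^{-T}}{4\omega_1^2},\qquad
\Ec d_{j+1}\le\frac{\theta_j}{\omega_{j+1}^2}\,\Ec d_j\le\frac18\,\Ec d_j .
\]
Since $d_1\le r$, the loop ends almost surely, after $O(\log 2r)$ rounds in expectation.

\emph{Size.} The rates in round $j$ sum to at most $d_j/\theta_j$. Since $\theta_{j+1}=\theta_j/4$, the expected number of private samples at this frequency is at most $2\,\Ec d_1/\theta_1\le2^{20}4^{-T}r$. Summed over all frequencies, this is at most $2^{20}4^{-T}\bar r\le\Lambda$. The expected number of shared samples is at most $4\Lambda/\theta+4\Lambda T$. This proves \eqref{eq:size}.

\emph{Second moment.} Put $G_j=\Ec\,PH_jH_j^*P$. By \eqref{eq:round}, \eqref{eq:id} and the bound on $\|Y\|$,
\[
G_j\preceq(1+\theta_j)(1-\omega_j)^{-2}G_{j-1}+\theta_jI .
\]
The conditional form of this inequality also holds in the terminating round and after it. We have $\sum_j\omega_j=1/8$ and $\sum_j\theta_j\le\theta/1000$, so $\prod_j(1+\theta_j)(1-\omega_j)^{-2}\le3/2$. Together with \eqref{eq:G0}, this gives $G_j\preceq2BB^*+\theta I$ for all $j$. Finally, $PH_j\to PW=W-V$ almost surely. Fatou's lemma, applied to each quadratic form, yields \eqref{eq:mom}. \qed

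\subsection{Proof of Proposition~\ref{prop:lower}}

Let $c=c_\nu(\T{L},\tau)$. Call a pair $(S,(Y_k))$ \emph{admissible} if $|S|\le c$ and $(Y_k)$ is a conjugate symmetric family of $n_2\times n_2$ matrices supported on $S$. Let $\mathcal{M}$ be the convex hull of the families $\big((I-Y_k)(I-Y_k)^*\big)_k$ that arise from admissible pairs. Let $\mathcal{G}$ be the compact convex set of conjugate symmetric families $G_k\succeq0$ with $n_3^{-1}\sum_k\tr G_k=\nu^2$. Define
\[
\Phi(G,M)=\frac1{n_3}\sum_k\tr\big((L_k^*L_k+G_k)M_k\big).
\]

For $G\in\mathcal{G}$, the matrices $G_k^{1/2}$ are the Fourier slices of a real tensor $\T{N}$ of norm $\nu$. The tensor $[\T{L};\T{N}]$ has a t-CX approximation with at most $c$ slices and squared error at most $\tau$. Hence $\inf_{M\in\mathcal{M}}\Phi(G,M)\le\tau$.

We use the minimax theorem \cite{Sion} in the following form: for a function that is affine in each variable on two finite-dimensional convex sets, one of them compact, infimum and supremum may be interchanged. It gives
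\[
\inf_{M\in\mathcal{M}}\Big(\frac1{n_3}\sum_k\tr(L_kM_kL_k^*)+\nu^2\max_k\|M_k\|\Big)
=\inf_{M\in\mathcal{M}}\sup_{G\in\mathcal{G}}\Phi(G,M)\le\tau .
\]
Fix $\epsilon'>\epsilon$ and put $\tau'=(1+\epsilon')\nu^2$. There is then a random admissible pair, taking finitely many values, for which $M_k=\Ec(I-Y_k)(I-Y_k)^*$ and $\lambda=\max_k\|M_k\|$ satisfy
\[
\frac1{n_3}\sum_k\tr(L_kM_kL_k^*)+\lambda\nu^2\le\tau' .
\]
In particular, $\lambda\le1+\epsilon'$.

Set $X_k=\Ec Y_k$ and $\pi_i=\Pr(i\in S)$, so that $\sum_i\pi_i\le c$. Since $(I-X_k)(I-X_k)^*\preceq M_k$, constraints \eqref{sdp1} and \eqref{sdp2} hold with $\tau'$ in place of $\tau$. The $i$-th diagonal entry of $M_k$ equals $1-2\re(X_k)_{ii}+\Ec\|Y_k^{(i)}\|^2$ and is at most $1+\epsilon'$. Therefore
\[
0\le\Ec\|Y_k^{(i)}\|^2\le\epsilon'+2\re(X_k)_{ii}.
\]
The row $Y_k^{(i)}$ vanishes unless $i\in S$, so the Cauchy--Schwarz inequality gives $\|X_k^{(i)}\|^2\le\pi_i\,\Ec\|Y_k^{(i)}\|^2$. This is \eqref{sdp3} with $\epsilon'$ in place of $\epsilon$. As $\epsilon'\downarrow\epsilon$, the points $(\pi,\lambda,X)$ stay bounded. Any limit point satisfies \eqref{sdp} and has $\sum_i\pi_i\le c$. \qed

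\subsection{Proof of Lemma~\ref{lem:start}}

We first record two consequences of \eqref{sdp}. For $\T{A}\in\mathcal{B}(\T{L},\nu)$, put $b_k=\|A_k(I-X_k)\|_F^2$. Since $A_k^*A_k=L_k^*L_k+N_k^*N_k$, constraints \eqref{sdp1} and \eqref{sdp2} give
\begin{equation}\label{eq:b}
\frac1{n_3}\sum_kb_k\le\tau .
\end{equation}
Next, let $x=\|X_k^{(i)}\|$. By \eqref{sdp3}, $x^2\le\pi_i\epsilon+2\pi_ix\le\pi_i\epsilon+2\pi_i^2+x^2/2$. Thus
\begin{equation}\label{eq:row}
\|X_k^{(i)}\|^2\le\pi_i(2\epsilon+4\pi_i).
\end{equation}

Now drop the index $k$. We have $\|V^*(I-X)\|\le1/2$. So $F=V^*XV=I-V^*(I-X)V$ is invertible, and $\|F^{-1}\|\le2$. Hence $V^*Z=I$, and \eqref{eq:row} gives $s_i\le16(1+\epsilon)\pi_i$. The size bound follows from \eqref{eq:size} and $\bar r\le n_3\Lambda$.

Let $P=I-VV^*$ and $E=AP$. By the choice of $V$, the matrix $P$ is the spectral projector of $(I-X)(I-X)^*$ for the eigenvalues that are at least $1/4$. Therefore
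\[
\tfrac14\|E\|_F^2\le\|E(I-X)\|_F^2\le b .
\]
Since $Z-V=PZ=-P(I-X)VF^{-1}$, we also have $\|E(Z-V)\|_F^2\le4b$.

The matrix $WV^*$ is supported on $S$. Because $V^*W=I$,
\[
A(I-WV^*)=E-E(W-V)V^*,
\]
and the two terms on the right are orthogonal since $EV=0$. By \eqref{eq:mom} with $\theta=1$,
\[
\Ec\|A(I-WV^*)\|_F^2\le\|E\|_F^2+2\|E(Z-V)\|_F^2+\|E\|_F^2\le16b .
\]
If $V$ has no columns, the error at this frequency is at most $\|A\|_F^2=\|E\|_F^2\le4b$. Averaging over $k$ and using \eqref{eq:b} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}

Work at one frequency. Let $\Pi$ project onto the span of the columns of $A$ indexed by $S$, and let $F=(I-\Pi)A$ have columns $f_i$. Put $f=\|F\|_F^2$ and $g=\sum_i\pi_i\|f_i\|^2$. Let $f'$ be the squared error for $S'$ at this frequency.

Each column is selected with probability at least $\pi_i$, and then its error becomes zero. No column error increases. Hence
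\begin{equation}\label{eq:self}
\Ec f'\le f-g .
\end{equation}

Let $D$ be the sampling matrix of the new sample, with rates $p_i=\min\{1,t\pi_i\}$. The columns of $\Pi A+FDX$ lie in the span of the columns of $A$ indexed by $S'$, so $f'\le\|F(I-DX)\|_F^2$. Rows of $X$ with $\pi_i=0$ vanish by \eqref{eq:row}, so $\Ec DX=X$. By independence and \eqref{eq:row},
\begin{equation}\label{eq:var}
\Ec f'\le\|F(I-X)\|_F^2+\sum_{i:\,0<p_i<1}\frac{\|f_i\|^2\|X^{(i)}\|^2}{t\pi_i}
\le b+\frac{2\epsilon f+4g}{t},
\end{equation}
where $b=\|A(I-X)\|_F^2$. Adding $4$ times \eqref{eq:self} to $t$ times \eqref{eq:var} eliminates $g$ and gives $(t+4)\Ec f'\le tb+(4+2\epsilon)f$. Now average over the frequencies and use \eqref{eq:b}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:back} and~\ref{cor:rel}}

Let $c=c_\nu(\T{L},\tau)$. If $\|\T{L}\|_F^2+\nu^2\le\tau$, the empty set satisfies all claims. Otherwise $c\ge1$, and Proposition~\ref{prop:lower} gives $\sum_i\pi_i\le2c$.

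Let $S_0$ be the set chosen before the final sampling step. It can be nonempty only when $\kappa=n_3$, so $\Ec|S_0|=O(\Gamma)c$ by Lemma~\ref{lem:start}. The final sample has expected size at most $2t_*c$, and $t_*=O(\Gamma)$. This proves the bound on $\Ec|S|$.

For the error, first note that $\Ec\err(\T{A},S_0)\le\phi_0\tau$. If $\kappa<n_3$, this follows from $\|\T{A}\|_F^2\le\|\T{L}\|_F^2+\nu^2\le\kappa\tau$. Otherwise it follows from Lemma~\ref{lem:start}. By Lemma~\ref{lem:refine}, one round with parameter $t$ turns a bound $(1+\phi)\tau$ on the expected error into $(1+\phi')\tau$, where
\[
\phi'=\frac{(4+2\epsilon)\phi+2\epsilon}{t+4}.
\]
For $t=4+4\epsilon$, this reads $\phi'=\phi/2+\epsilon/(4+2\epsilon)$. Starting from $\phi_0$, after $h$ such rounds we have $\phi\le\delta+\epsilon/(2+\epsilon)$. One more round with $t=4+4\epsilon+8\epsilon/\delta$ gives
\[
\phi'\le\frac{(4+2\epsilon)\delta+4\epsilon}{t+4}\le\frac\delta2+\frac\delta2 .
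\]
The union of these $h+1$ rounds contains each $i$ independently, with probability at most $\min\{1,t_*\pi_i\}$. It can thus be coupled to be a subset of the final sample. Adding slices never increases the error, so $\Ec\err(\T{A},S)\le(1+\delta)\tau$.

We turn to the last claim. By Markov's inequality, with probability at least $1/3$ we have both $\err(\T{A},S_0)\le\phi_0\tau$ and $|S_0|\le3\,\Ec|S_0|$. Condition on such an $S_0$. The argument above still bounds the expected final error by $(1+\delta)\tau$. So the error is at most $(1+2\delta)\tau$ with probability at least $\delta/3$. By the Chernoff bound, the final sample has more than $12t_*c$ elements with probability at most $2^{-12t_*c}$. This is at most $\delta/6$, because $t_*\ge\log_2(2/\delta)$. Both bounds therefore hold with probability at least $\delta/18$.

For Corollary~\ref{cor:back}, choose $\T{N}$ attaining the maximum in $c_\nu(\T{A},\tau)$, and use $1+\epsilon=1/\gamma$ and $\log(1/\delta)\le1/\delta$. For Corollary~\ref{cor:rel}, use $\T{A}\in\mathcal{B}(\T{L},\nu)$ and $(1+\epsilon)(1+\epsilon/2)\le1+2\epsilon$. \qed

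\subsection{Proof of Corollary~\ref{cor:cur}}

Run Algorithm~\ref{alg:interp} with $Z_k=V_k$ and $\theta=\epsilon$, and again with $U_k$ in place of $V_k$. The slice counts follow from \eqref{eq:size}.

At one frequency, let $E=A-L$, so that $EV=0$ and $U^*E=0$. Let $\Pi=CC^\dagger$ and $\Pi'=R^\dagger R$, and put $x=\|(I-\Pi)L\|_F$ and $y=\|L(I-\Pi')\|_F$. The columns of $AWV^*=L+E(W-V)V^*$ lie in the range of $C$. Hence $x\le\|E(W-V)\|_F$, and \eqref{eq:mom} gives $\Ec x^2\le\epsilon\|E\|_F^2$. In the same way, $\Ec y^2\le\epsilon\|E\|_F^2$. The first error bound follows from $\|A-\Pi L\|_F^2=\|E\|_F^2+x^2$.

For the second, let $F=L-\Pi L\Pi'$. The orthogonal decomposition $F=(I-\Pi)L+\Pi L(I-\Pi')$ gives $\|F\|_F^2\le x^2+y^2$. We may also write
\[
F=(I-\Pi)L+L(I-\Pi')-(I-\Pi)L\,L^\dagger\,L(I-\Pi').
\]
The first two terms are orthogonal to $E$. The last has nuclear norm at most $\|L^\dagger\|xy$. Since $L$ is a truncated SVD, $\|E\|\,\|L^\dagger\|\le1$, and so $|\langle E,F\rangle|\le xy$. Therefore
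\[
\|A-\Pi L\Pi'\|_F^2=\|E+F\|_F^2\le\|E\|_F^2+2x^2+2y^2 .
\]
Take expectations and average over the frequencies. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

We use the following theorem of Amaldi and Kann \cite{AK}. For every $\zeta'>0$, it is NP-hard under quasi-polynomial time reductions to approximate the least number of nonzeros in a solution of a solvable integer system $Bx=b$ with $q$ real unknowns within a factor $2^{\log^{1-\zeta'}q}$.

Given such a system with $b\ne0$, let $\T{A}$ be generated by the matrices $[\,B,\ t\,be_j^\top]$ for $j\in[q]$, where $e_j\in\mathbb{R}^q$. Thus $n_2=2q$. Put $\tau=\|B\|_F^2$. If $b$ is not in the span of a given set of columns of $B$, then its squared distance from that span is a ratio of positive integer Gram determinants. By Hadamard's inequality, it is at least $(1+\tau)^{-q}$. Choose an integer $t$ with polynomially many bits such that $t^2(1+\tau)^{-q}>K\tau n_3$.

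The support of any solution $x$ reproduces the column $tb$ at every frequency, so it has error at most $\tau$. Hence $c(\T{A},\tau)$ is at most the optimal sparsity.

Conversely, suppose $\err(\T{A},S)\le K\tau$. If $|S|\ge q$, every solution has at most $|S|$ nonzeros. If $|S|<q$, then $S$ omits the index $q+j$ for some $j$. At the corresponding frequency, the choice of $t$ forces $b$ into the span of the selected columns of $B$. In both cases we can compute a solution with at most $|S|$ nonzeros. The claim follows by taking $\zeta'=\zeta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use two known results.
\begin{itemize}
\item (Petrank \cite{Pet}.) For some $\gamma_0>0$, it is NP-hard to distinguish $3$-colorable graphs (yes instances) from graphs in which every $3$-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic (no instances).
\item (Raz \cite{Raz}.) Suppose a two-prover one-round game has six possible answers per prover and value at most $1-\gamma_0/2$. Then its $\ell$-fold parallel repetition has value at most $2^{-a_0\ell}$, where $a_0>0$ depends only on $\gamma_0$.
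\end{itemize}

\emph{The game.} Let the graph have $m$ edges, and hence $2m$ directed edges, which we call arcs. The first prover receives a uniformly random arc. Let $u$ be a uniformly random endpoint of that arc. The second prover receives a uniformly random arc leaving $u$. Each question is then uniformly distributed. Each prover colors the two ends of its arc with distinct colors, and they win if they agree on $u$.

Suppose they win with probability $1-\xi$. Color every vertex $u$ as the second prover does on a random arc leaving $u$. With probability at least $1-2\xi$, this coloring agrees with the first prover on both ends of a random arc, which is then properly colored. So no instances have value at most $1-\gamma_0/2$.

Repeat the game $\ell$ times. Each prover now has $q=(2m)^\ell$ questions, with $6^\ell$ answers to each. Put $h=\lceil\log_2q\rceil$, and choose $\ell=O(\log\log m)$ such that $2^{-a_0\ell}<1/(2h^2)$.

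\emph{The tensor.} Draw $2^h(2\ell h+3)$ independent uniformly random functions $\chi:[3]^\ell\to\{0,1\}$. There are at most $(2\cdot3^\ell)^h\le e^{2\ell h}$ nonempty patterns of values on at most $h$ points. By a union bound, with probability at least $1-e^{-3}$ each pattern is realized by some $\chi$. In that case we call the family \emph{universal}.

Lateral slices are indexed by triples consisting of a prover, a question and an answer. Consider a question pair $(e,e')$ of positive probability. It determines the tuple $u$ of tested vertices. For each such pair and each $\chi$ in the family, define
\[
F=\{(1,e,\sigma):\chi(\sigma|_u)=1\}\cup\{(2,e',\sigma'):\chi(\sigma'|_u)=0\},
\]
where $\sigma|_u\in[3]^\ell$ lists the colors that the answer $\sigma$ gives to $u$. Each color tuple extends to exactly $2^\ell$ answers of each prover, so $|F|=6^\ell$.

Let $\T{L}$ be generated by the row vectors $t\,\mathbf{1}_F^\top$, where $t$ is the least positive integer with $t^2>K\tau n_3$. This tensor has tubal rank one, and $n_2,n_3\le2^{O(h)}=m^{O(\log\log m)}$. If $\err(\T{L},S)\le K\tau$, then $S$ meets every $F$.

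\emph{Yes instances.} Take a proper coloring, and apply an independent uniformly random permutation of the colors in each of the $\ell$ coordinates. Let $S$ consist of the resulting answers of both provers to all their questions. Then $|S|=2q$, and every index lies in $S$ with probability $6^{-\ell}$. Since the provers always agree on $u$, the set $S$ contains exactly one element $i$ of each $F$.

For a given $F$, put $v=6^{-\ell/2}\mathbf{1}_F$, and let $w$ have the entry $6^{\ell/2}$ at position $i$ and zeros elsewhere. Then $v^*w=1$, $\Ec w=v$ and $\Ec ww^*\preceq I$. Take $\lceil1/\epsilon\rceil$ independent copies of $S$, and let $\bar w$ be the average of the corresponding vectors. Then $v^*(I-\bar wv^*)=0$, and \eqref{eq:id} gives
\[
\Ec(I-\bar wv^*)(I-\bar wv^*)^*\preceq(1+\epsilon)I .
\]
So for every $\T{A}\in\mathcal{B}(\T{L},1)$, the union of the copies has expected error at most $\tau$. Therefore
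\begin{equation}\label{eq:yes}
c_1(\T{L},\tau)\le2q\lceil1/\epsilon\rceil .
\end{equation}

\emph{No instances.} Suppose the family is universal and some $S$ with $|S|\le hq/2$ meets every $F$. The set $S$ assigns a list of answers to each question of each prover. For a random question pair, the two lists have expected total length $|S|/q\le h/2$. So their total length is at most $h$ with probability at least $1/2$.

For such a pair, some answer in the first list agrees on $u$ with some answer in the second. Otherwise, by universality, some $\chi$ would equal $0$ on all color tuples from the first list and $1$ on all those from the second, and $S$ would miss the corresponding $F$. Answering uniformly from the lists therefore wins with probability at least $1/(2h^2)$. This contradicts the choice of $\ell$.

\emph{Conclusion.} Since $\log n_3=O(h)$, we can choose $a=a(\epsilon)>0$ such that $a\log(n_3)\cdot2q\lceil1/\epsilon\rceil\le hq/2$. Run the supposed algorithm on $\T{L}$, and accept if its output meets every $F$ and has size at most $hq/2$. By \eqref{eq:yes}, yes instances are accepted with probability at least $2/3$. No instances are accepted with probability at most $e^{-3}$. The running time is $m^{O(\log\log m)}$, which contradicts the assumption. \qed

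\begin{thebibliography}{99}
\small
\bibitem{APCC} S. Ahmadi-Asl, A.-H. Phan, C. F. Caiafa and A. Cichocki, \emph{Robust low-tubal-rank tensor recovery using discrete empirical interpolation method with optimized slice/feature selection}, arXiv:2305.00749.
\bibitem{ALA} A. Akdodshoev, V. Leplat and S. Ahmadi-Asl, \emph{Adaptive randomized pivoting for tensor cross approximation in the t-product framework}, arXiv:2606.26688.
\bibitem{Alt} J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh and M. Zadimoghaddam, \emph{Greedy column subset selection: new bounds and distributed algorithms}, ICML, 2016.
\bibitem{AK} E. Amaldi and V. Kann, \emph{On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems}, Theoret. Comput. Sci., 209 (1998).
\bibitem{BXM} J. Bien, Y. Xu and M. W. Mahoney, \emph{CUR from a sparse optimization viewpoint}, NIPS, 2010.
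\bibitem{BDM} C. Boutsidis, P. Drineas and M. Magdon-Ismail, \emph{Near-optimal column-based matrix reconstruction}, SIAM J. Comput., 43 (2014).
\bibitem{BW} C. Boutsidis and D. P. Woodruff, \emph{Optimal CUR matrix decompositions}, SIAM J. Comput., 46 (2017).
\bibitem{CP} X. Chen and E. Price, \emph{Active regression via linear-sample sparsification}, COLT, 2019.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput., 2 (2006).
\bibitem{DMM} P. Drineas, M. W. Mahoney and S. Muthukrishnan, \emph{Relative-error CUR matrix decompositions}, SIAM J. Matrix Anal. Appl., 30 (2008).
\bibitem{FHKS} U. Feige, M. M. Halld\'orsson, G. Kortsarz and A. Srinivasan, \emph{Approximating the domatic number}, SIAM J. Comput., 32 (2002).
\bibitem{FG} A. Frangioni and C. Gentile, \emph{Perspective cuts for a class of convex 0--1 mixed integer programs}, Math. Program., 106 (2006).
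\bibitem{GS} V. Guruswami and A. K. Sinop, \emph{Optimal column-based low-rank matrix reconstruction}, SODA, 2012.
\bibitem{Hal} J. H. Halton, \emph{Sequential Monte Carlo}, Proc. Cambridge Philos. Soc., 58 (1962).
\bibitem{KM} M. E. Kilmer and C. D. Martin, \emph{Factorization strategies for third-order tensors}, Linear Algebra Appl., 435 (2011).
\bibitem{KB} T. G. Kolda and B. W. Bader, \emph{Tensor decompositions and applications}, SIAM Rev., 51 (2009).
\bibitem{LS} M. Langberg and L. J. Schulman, \emph{Universal $\epsilon$-approximators for integrals}, SODA, 2010.
\bibitem{LY} C. Lund and M. Yannakakis, \emph{On the hardness of approximating minimization problems}, J. ACM, 41 (1994).
\bibitem{MOT} A. Matakos, B. Ordozgoiti and S. Thejaswi, \emph{Fair column subset selection}, KDD, 2024.
\bibitem{Nat} B. K. Natarajan, \emph{Sparse approximate solutions to linear systems}, SIAM J. Comput., 24 (1995).
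\bibitem{Pet} E. Petrank, \emph{The hardness of approximation: gap location}, Comput. Complexity, 4 (1994).
\bibitem{Raz} R. Raz, \emph{A parallel repetition theorem}, SIAM J. Comput., 27 (1998).
\bibitem{Sion} M. Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958).
\bibitem{SVWZ} Z. Song, A. Vakilian, D. P. Woodruff and S. Zhou, \emph{On socially fair low-rank approximation and column subset selection}, NeurIPS, 2024.
\bibitem{Sri} A. Srinivasan, \emph{New approaches to covering and packing problems}, SODA, 2001.
\bibitem{SYCH} B. Su, J. You, H. Cai and L. Huang, \emph{Guaranteed sampling flexibility for low-tubal-rank tensor completion}, arXiv:2406.11092.
\bibitem{TM} D. A. Tarzanagh and G. Michailidis, \emph{Fast randomized algorithms for t-product based tensor operations and decompositions with applications to imaging data}, SIAM J. Imaging Sci., 11 (2018); arXiv:1704.04362.
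\bibitem{XCM} H. Xu, C. Caramanis and S. Mannor, \emph{Robust regression and Lasso}, IEEE Trans. Inform. Theory, 56 (2010).
\end{thebibliography}

\end{document}
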